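\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A determinant proof of unisolvence and spectral stability criteria\\ for enriched quadratic histopolation on simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the spectral stability theorem of Guessab and Nudo for weighted quadratic histopolation on a $d$-simplex. For $d\ge3$ and an invertible face moment matrix, the theorem identifies the squared inf--sup constant with the least eigenvalue of a normalized Schur complement. The original proof solves two nested minimization problems. Ours solves neither: the squared constant is the first shift at which one symmetric matrix becomes singular, and Schur's determinant formula locates that shift. The same formula gives their unisolvence criterion for every $d\ge2$. Under the hypotheses of the stability theorem, the proof also shows that the inf--sup constant is positive exactly when the quadratic moment matrix is invertible, so that unisolvence implies stability.
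\end{abstract}

\section{Introduction}

Stability constants of finite-dimensional discretizations can often be read off from the spectrum of a structured matrix. For mixed finite elements, eigenvalue problems for the discrete inf--sup constant were studied by Malkus~\cite{Malkus} and Qin~\cite{Qin}; see also~\cite[Lemma~3.1]{AR}, the singular value description in~\cite[Sec.~3.4.3]{BBF}, and the variational identities for Schur complements in~\cite{Park}. Similar questions arise in histopolation, where a polynomial is recovered from weighted integrals. Solvability and spectral properties of such problems on an interval have recently been examined in~\cite{GN2,GNS}.

This paper concerns the \emph{enriched quadratic scheme} of Guessab and Nudo~\cite{GN}, which uses face averages, quadratic face moments and interior moments on a simplex. They characterize unisolvence by the invertibility of an affine moment matrix $A$ and of a Schur complement $T$ \cite[Theorem~1]{GN}. Their main result \cite[Theorem~4]{GN} assumes that the face moment matrix $M$ is invertible, and expresses the inf--sup constant $\beta$ through a second, normalized Schur complement $\hat S$. Its proof, the only one known to us, rests on four lemmas. These evaluate a dual norm, expand it in blocks, minimize over the face variables, and minimize over the interior variables.

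We treat stability in the same way as unisolvence, by asking when a block matrix is singular. This leads to the following.
\begin{itemize}
\item \textbf{Unisolvence from one determinant.}
For $d\ge2$, the matrix of all degrees of freedom is block triangular. Its determinant gives both directions of the criterion at once.

\item \textbf{The spectral formula without minimizers.}
For $d\ge3$ and $M$ invertible, we prove $\beta=\sqrt{\sigma_{\min}(\hat S)}$, including the case $\beta=0$. This is the full range of the theorem, since for $d=2$ there are no interior moments and $\hat S$ is empty.

\item \textbf{A link between the two criteria.}
Under the same hypotheses, $\beta>0$ if and only if $T$ is invertible. In~\cite[Proposition~1]{GN}, unisolvence and stability are described by separate conditions.
\end{itemize}

The tools are classical. The determinant formula is due to Schur; see~\cite{Zhang}. The relation between constrained minima of quadratic forms and eigenvalues of semidefinite pencils is known in much greater generality~\cite{KV,LLB}. Our contribution is to use it in place of the two minimizations of~\cite{GN}. The case we need takes a few lines, and we prove it directly. No result of~\cite{GN} is used.

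Section~\ref{sec2} recalls the scheme and proves the unisolvence criterion. The main theorem is proved in Section~\ref{sec:infsup}, and Section~\ref{sec:ex} gives two examples.

\section{General setting for weighted quadratic histopolation}\label{sec2}

We keep the notation of~\cite{GN}. Fix $d\ge2$ and a nondegenerate simplex $S_d\subset\mathbb R^d$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$ and faces $F_j=S_d\cap\{\lambda_j=0\}$. Let $\Omega$ be an almost everywhere positive probability density on $S_d$, and let $\omega_j$ be a probability density on $F_j$. In~\cite{GN} the $\omega_j$ are induced by $\Omega$, but this relation will not be needed. The weighted $L^2$ products are written $\langle\cdot,\cdot\rangle_\Omega$ and $\langle\cdot,\cdot\rangle_{\omega_j}$, and $\mathbb P_k$ denotes the polynomials of degree at most $k$.

Let $\mathbb S_2(S_d)$ be the $\Omega$-orthogonal complement of $\mathbb P_1(S_d)$ in $\mathbb P_2(S_d)$. Its dimension is $\tilde d+d+1$, where $\tilde d=(d-2)(d+1)/2$. Choose any basis $\rho_1,\dots,\rho_{\tilde d},\psi_0,\dots,\psi_d$ of this space, so that
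\[
\mathbb S_2(S_d)=\mathbb V\oplus\mathbb W,\qquad
\mathbb V=\operatorname{span}\{\rho_1,\dots,\rho_{\tilde d}\},\qquad
\mathbb W=\operatorname{span}\{\psi_0,\dots,\psi_d\}.
\]
On each face choose $q_j\in\mathbb P_2(F_j)$ that is $\omega_j$-orthogonal to $\mathbb P_1(F_j)$. The set $\Sigma$ of degrees of freedom consists of
\[
\mathcal I_j(f)=\langle f,1\rangle_{\omega_j},\qquad
\mathcal L_j(f)=\langle f,q_j\rangle_{\omega_j},\qquad
\mathcal V_k(f)=\langle f,\rho_k\rangle_\Omega,
\]
for $0\le j\le d$ and $1\le k\le\tilde d$. It is \emph{unisolvent} on $\mathbb P_2(S_d)$ if its square matrix of values on a basis of $\mathbb P_2(S_d)$ is invertible. The affine and quadratic moment matrices are
\begin{equation}\label{eq:H}
A=[\mathcal I_j(\lambda_i)]_{ji},\qquad
H=\begin{pmatrix}G&C\\ \tilde C&M\end{pmatrix}
=\begin{pmatrix}
[\mathcal V_k(\rho_\ell)]_{k\ell}&[\mathcal V_k(\psi_i)]_{ki}\\[2pt]
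[\mathcal L_j(\rho_\ell)]_{j\ell}&[\mathcal L_j(\psi_i)]_{ji}
\end{pmatrix}.
\end{equation}
The Gram matrix $G$ is symmetric positive definite, and we put $T=M-\tilde CG^{-1}C$. For $d=2$ we read $\det(G)=1$ and $T=H=M$.

Both theorems below use Schur's formula
\begin{equation}\label{eq:schur}
\det\begin{pmatrix}P&Q\\R&U\end{pmatrix}
=\begin{cases}
\det(P)\det(U-RP^{-1}Q)&\text{if $P$ is invertible},\\
\det(U)\det(P-QU^{-1}R)&\text{if $U$ is invertible}.
\end{cases}
\end{equation}
It follows by clearing $R$, respectively $Q$, with one block row operation.

\begin{theorem}[{\cite[Theorem~1 and Corollary~1]{GN}}]\label{thm:uni}
Let $d\ge2$. Then $\Sigma$ is unisolvent on $\mathbb P_2(S_d)$ exactly when $A$ and $T$ are invertible or, equivalently, when $A$ and $H$ are invertible.
\end{theorem}

\begin{proof}
By orthogonality, all $\mathcal V_k$ and $\mathcal L_j$ vanish on $\mathbb P_1(S_d)$. The matrix of the functionals $(\mathcal I,\mathcal V,\mathcal L)$ on the basis $(\lambda,\rho,\psi)$ therefore has determinant
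\[
\det\begin{pmatrix}A&*\\0&H\end{pmatrix}
=\det(A)\det(H)=\det(A)\det(G)\det(T)
\]
by~\eqref{eq:schur}, and $\det(G)>0$.
\end{proof}

\subsection{Inf--sup stability via a shifted determinant}\label{sec:infsup}

From now on $d\ge3$, so that $\mathbb V\ne\{0\}$, and $M$ is invertible, as in~\cite[Sec.~2.1]{GN}. We list interior coordinates first. For $q\in\mathbb S_2(S_d)$ and a column vector $\B y=(\B\zeta,\B\eta)\in\mathbb R^{\tilde d}\times\mathbb R^{d+1}$, the coupling form and the test norm of~\cite{GN} are
\[
\Psi(q;\B y)=\sum_{k=1}^{\tilde d}\zeta_k\mathcal V_k(q)+\sum_{j=0}^d\eta_j\mathcal L_j(q),
\qquad
\|\B y\|_{Y,0}^2=\B y^\top D^{-1}\B y,
\qquad
D=\begin{pmatrix}G&0\\0&M^\top M\end{pmatrix}.
\]
Here $D$ is positive definite. The four matrices $K_{ij}$ of~\cite{GN} are the blocks of the positive semidefinite matrix
\[
K=H^\top DH=
\begin{pmatrix}
G^3+\tilde C^\top(M^\top M)\tilde C& G^2C+\tilde C^\top(M^\top M)M\\[2pt]
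C^\top G^2+M^\top(M^\top M)\tilde C& C^\top GC+M^\top(M^\top M)M
\end{pmatrix}.
\]
The block $K_{22}=C^\top GC+(M^2)^\top M^2$ is positive definite because $M$ is invertible. We can thus define the symmetric matrices
\[
S=K_{11}-K_{12}K_{22}^{-1}K_{21},\qquad \hat S=G^{-1/2}SG^{-1/2}.
\]
The least eigenvalue of a symmetric matrix is denoted by $\sigma_{\min}$.

\begin{theorem}[{\cite[Theorem~4]{GN}}]\label{thm:main}
Let $d\ge3$ and let $M$ be invertible. Then
\[
\beta:=\inf_{\substack{v\in\mathbb V\\ \|v\|_\Omega=1}}\ \inf_{w\in\mathbb W}\ \sup_{\B y\ne\B0}
\frac{\Psi(v+w;\B y)}{\|\B y\|_{Y,0}}
=\sqrt{\sigma_{\min}(\hat S)}.
\]
\end{theorem}

\begin{proof}
Let $\B x=(\B\xi,\B\gamma)$ be the coordinates of $v+w$ in the basis $(\rho,\psi)$, and put $J=\operatorname{diag}(G,0)$. Then $\|v\|_\Omega^2=\B x^\top J\B x$ and $\Psi(v+w;\B y)=(D^{-1/2}\B y)^\top D^{1/2}H\B x$. By the Cauchy--Schwarz inequality and its equality case, the supremum is $\|D^{1/2}H\B x\|_2$. Hence
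\begin{equation}\label{eq:beta}
\beta^2=\inf\{\B x^\top K\B x:\ \B x^\top J\B x=1\}.
\end{equation}
We claim that $\beta^2$ is the least real $t$ for which $K-tJ$ is singular.

The matrix $K-\beta^2J$ is positive semidefinite: use~\eqref{eq:beta} and scaling when $\B\xi\ne\B0$, and $\B x^\top K\B x\ge0$ when $\B\xi=\B0$. If it were nonsingular, it would be positive definite. So would $K-(\beta^2+\varepsilon)J$ for small $\varepsilon>0$, and~\eqref{eq:beta} would give $\beta^2\ge\beta^2+\varepsilon$. Thus $K-\beta^2J$ is singular.

Conversely, let $K\B x=tJ\B x$ with $\B x\ne\B0$. Then $\B\xi\ne\B0$, since otherwise $K_{22}\B\gamma=\B0$ and $\B x=\B0$. Scaling to $\B x^\top J\B x=1$ gives $t=\B x^\top K\B x\ge\beta^2$, which proves the claim.

Finally, by~\eqref{eq:schur},
\[
\det(K-tJ)=\det(K_{22})\det(S-tG)=\det(K_{22})\det(G)\det(\hat S-tI).
\]
The least real zero of the left side is $\beta^2$, and that of the right side is $\sigma_{\min}(\hat S)$.
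\end{proof}

The value $t=0$ connects the two theorems.

\begin{corollary}\label{cor:link}
Let $d\ge3$ and let $M$ be invertible. The following are equivalent:
\begin{enumerate}
\item[(i)] $\beta>0$;
\item[(ii)] $\hat S$ is positive definite;
\item[(iii)] $H$ is invertible;
\item[(iv)] $T$ is invertible.
\end{enumerate}
In particular, $\Sigma$ is unisolvent if and only if $A$ is invertible and $\beta>0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the equivalence of (i) and (ii). Since $\beta^2\ge0$ is the least real zero of $\det(K-tJ)$, we have $\beta=0$ exactly when $\det(K)=\det(D)\det(H)^2$ vanishes. The remaining assertions follow from $\det(H)=\det(G)\det(T)$ and Theorem~\ref{thm:uni}.
\end{proof}

Theorems~\ref{thm:uni} and~\ref{thm:main} and Corollary~\ref{cor:link} contain all three parts of~\cite[Proposition~1]{GN}.

\begin{remark}
The reduction to~\eqref{eq:beta} is common to both proofs and corresponds to Lemmas~2 and~3 of~\cite{GN}. From there, the original proof finds the minimizing $\B\gamma$ by convexity and differentiation and substitutes it (Lemma~4). It then changes variables and applies the Rayleigh principle (Lemma~5). Completing the square or using an orthogonal projection would shorten the first of these steps, but both steps would remain.

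The claim in our proof is a standard argument for the Rayleigh principle itself, which is the case $J=I$. It works just as well for the singular matrix $J$, and so the preliminary minimization over $\B\gamma$ is unnecessary. The only property of Schur complements that we use is~\eqref{eq:schur}, which already serves for unisolvence.
\end{remark}

\subsection{Examples of stable and degenerate configurations}\label{sec:ex}

The following examples are not needed for the proofs. In both, $d\ge3$ and $M$ is invertible.

\begin{example}
Suppose that $\mathbb V$ and $\mathbb W$ are $\Omega$-orthogonal, so that $C=0$. With $N=M^\top M$ we obtain
\[
K_{12}K_{22}^{-1}K_{21}=\tilde C^\top NM\,(M^\top NM)^{-1}M^\top N\tilde C=\tilde C^\top N\tilde C.
\]
Hence $S=G^3$, $\hat S=G^2$ and $\beta=\sigma_{\min}(G)$. In this case $\beta$ does not depend on the face moments. The value $\beta=1$ for $G=I$, $M=I$, $C=0$ was noted in~\cite{GN}.
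\end{example}

\begin{example}
Invertibility of $M$ alone does not give $\beta>0$. Start from any configuration with $M$ invertible. Since $\dim\mathbb S_2(S_d)>d+1$, some nonzero $p\in\mathbb S_2(S_d)$ is annihilated by all $\mathcal L_j$. Add a multiple of $p$ to $\psi_0$ so that $\langle\psi_0,p\rangle_\Omega\ne0$. This leaves $M$ unchanged, so the $\psi_i$ remain independent. Their span $\mathbb W$ is not contained in the hyperplane $p^\perp$ of $\mathbb S_2(S_d)$, and therefore has a complement $\mathbb V\subset p^\perp$. For any basis $(\rho_k)$ of this complement, all $\mathcal V_k$ and $\mathcal L_j$ vanish on $p$. Thus $H$ is singular and $\beta=0$.
\end{example}

\section*{Conclusions and Future Work}

The unisolvence criterion and the spectral stability formula of~\cite{GN} both come from Schur's determinant formula, applied to $H$ for the first and to $H^\top DH-tJ$ for the second. For $d\ge3$ and $M$ invertible, this also shows that the Schur complements $T$ and $\hat S$ are singular in the same configurations. Once the moment matrices have been formed, the polynomial degree plays no role in the argument. A natural next step is to find higher-degree face and interior moments with the same block structure and explicit lower bounds for $\beta$.

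\begin{thebibliography}{99}

\bibitem{AR}
Arnold, D.N., Rognes, M.E.: Stability of Lagrange elements for the mixed Laplacian. Calcolo \textbf{46}, 245--260 (2009). arXiv:0907.3438

\bibitem{BBF}
Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer (2013)

\bibitem{GN}
Guessab, A., Nudo, F.: Spectral Schur analysis of structured moment matrices arising from enriched quadratic histopolation on simplicial meshes. arXiv:2601.00301 (2026)

\bibitem{GN2}
Guessab, A., Nudo, F.: Weighted derivative histopolation on arbitrary grids: admissibility and exact factorizations. arXiv:2607.02105 (2026)

\bibitem{GNS}
Guessab, A., Nudo, F., Serra-Capizzano, S.: Spectral distribution of Jacobi weighted histopolation matrices via GLT theory. arXiv:2605.23501 (2026)

\bibitem{KV}
Kova\v{c}-Striko, J., Veseli\'c, K.: Trace minimization and definiteness of symmetric pencils. Linear Algebra Appl. \textbf{216}, 139--158 (1995)

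\bibitem{LLB}
Liang, X., Li, R.-C., Bai, Z.: Trace minimization principles for positive semi-definite pencils. Linear Algebra Appl. \textbf{438}, 3085--3106 (2013)

\bibitem{Malkus}
Malkus, D.S.: Eigenproblems associated with the discrete LBB condition for incompressible finite elements. Int. J. Eng. Sci. \textbf{19}, 1299--1310 (1981)

\bibitem{Park}
Park, J.: Variational estimates for Schur complements of symmetric saddle point problems. arXiv:2509.11434 (2025)

\bibitem{Qin}
Qin, J.: On the convergence of some low order mixed finite elements for incompressible fluids. Ph.D. thesis, Pennsylvania State University (1994)

\bibitem{Zhang}
Zhang, F. (ed.): The Schur Complement and Its Applications. Springer (2005)

\end{thebibliography}

\end{document}
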